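\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\newcommand{\X}{\mathcal{X}}
\newcommand{\PX}{\mathcal{P}(\mathcal{X})}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Dn}{\mathcal{D}^{(n)}}
\newcommand{\Cn}{\mathcal{C}^{(n)}}
\newcommand{\Phin}{\Phi^{(n)}}
\newcommand{\Psin}{\Psi^{(n)}}
\newcommand{\phin}{\phi^{(n)}}
\newcommand{\psin}{\psi^{(n)}}
\newcommand{\MI}{\Delta_{\mathrm{MI}}^{(n)}}
\newcommand{\pe}{p_{\mathrm{e}}}
\newcommand{\head}[1]{\smallskip\noindent\underline{\textit{#1:}}\ }

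\begin{document}

\title{Perfectly Secret Source Encryption with a Biased Key:
Arithmetic Capacity Formula, Strong Converse Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask when the information leakage can be exactly zero in the source encryption framework of Oohama and Santoso. In that framework the source $X$ and the key $K$ are discrete and memoryless, encryption is deterministic, and the set of correctly decrypted plaintexts does not depend on the key. For every positive leakage allowance, the threshold on $H(X)$ is $H(K)$. We determine the threshold $\Gamma$ at zero leakage for every key distribution, and for every family of key distributions that one cipher must serve. Reliable and perfectly secret transmission at rate $H(X)$ is possible if $H(X)<\Gamma$, while the error probability tends to one if $H(X)>\Gamma$. The threshold has a single-letter formula: it is the infimum of R\'enyi-type entropies over the real, complex, and non-archimedean solutions of the integer polynomial equations that the key probabilities satisfy. For instance, a biased binary key has $\Gamma>0$ if and only if the ratio of its two probabilities is an algebraic unit.
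\end{abstract}

\section{Introduction}

A compressed source can be sent in perfect secrecy by adding a uniform key to the codeword, as Shannon~\cite{Shannon} showed. Oohama and Santoso~\cite{OS} studied what remains possible when the key comes from a biased memoryless source. In their framework a deterministic cipher is laid over a prescribed fixed-length source code, and the cipher may not add decoding errors of its own. Under a bound $\delta>0$ on the leaked mutual information, they showed that $H(X)<H(K)$ is sufficient and $H(X)\le H(K)$ is necessary, whatever the value of $\delta$. They treated variable-length codes in~\cite{OSvar}.

In this paper we consider the excluded value $\delta=0$. At what rate can a given biased key protect a source code \emph{perfectly}? Atypical keys can no longer be ignored. Every key has to decrypt correctly, and sums of key probabilities have to agree exactly.

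Among previous works, the closest is that of Ho, Chan, Grant, and Uduwerelle~\cite{Ho}. They proved that an error-free perfect cipher for $M$ messages has no key of probability above $1/M$. This bounds the rate by the min-entropy $H_\infty(K)$. Iwamoto and Ohta~\cite{IO} described the square transition matrices that deterministic ciphers realize when the key distribution can be chosen freely. Dodis and Spencer~\cite{DS} and Bosley and Dodis~\cite{BD} compared encryption with randomness extraction for families of imperfect key distributions. Exact uniformity is obtained from a biased source by Elias's method~\cite{Elias}, but with an output length that is random and may be zero. Feldman \emph{et al.}~\cite{Feldman} simulated a fair die exactly with boundedly many flips of a coin whose irrational bias is designed for the purpose. To our knowledge, the rate of perfect deterministic encryption with a prescribed biased key has not been determined.

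We determine this rate for every key distribution on a finite alphabet, with rational, algebraic, or transcendental entries. We do the same for ciphers that are universal over an arbitrary family of key distributions. The rate can lie strictly between $0$ and $H_\infty(K)$. It can be decided by a Galois conjugate of the key distribution that is not a distribution at all, or by the $2$-adic sizes of the key probabilities.

The converse comes from evaluating the counting argument behind \cite[Lemma~1]{OS} in fields other than $\RR$. The main work is the direct part, which shows that no other obstruction exists. The form of the answer was suggested by the principle of Strassen~\cite{Strassen} and Fritz~\cite{Fritz} that asymptotic rates are governed by multiplicative monotones, and by Berkovich's joint treatment of all absolute values~\cite{Berkovich}. We do not use their theorems.

\section{Source Encryption Framework}

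\subsection{Preliminaries}

\head{Source of Information and Key}
Let $\X=\{1,\dots,q\}$ with $q\ge2$, and let $\PX$ be the set of distributions on $\X$. The plaintext $\bm X\sim p_X^n$ and the key $\bm K\sim p_K^n$ are independent. The designer knows that $p_K$ lies in a nonempty set $\F\subseteq\PX$. A known key distribution corresponds to $\F=\{p_K\}$. Logarithms are binary, and $H_\infty(K)=-\log\max_i p_K(i)$. Standard bounds on types~\cite{CK} are used freely.

\head{Polynomials}
Let $z=(z_1,\dots,z_q)$ be variables and put $t=z_1+\dots+z_q$. A \emph{form} is a homogeneous polynomial. For real polynomials, $g\preceq h$ means inequality of every coefficient, and $|g|$ is obtained by taking absolute values of the coefficients. For $\mathcal A\subseteq\X^n$, set
\[
[\mathcal A]\coloneqq\sum_{\bm k\in\mathcal A}z_{k_1}\cdots z_{k_n}.
\]
Then $p_K^n(\mathcal A)=[\mathcal A](p_K)$ and $[\X^n]=t^n$. Every decomposition of $t^n$ into forms with nonnegative integer coefficients arises from a partition of $\X^n$.

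\head{Relations of the Key Distribution}
Define
\[
\I\coloneqq\{g\in\ZZ[z]: g(p)=0\text{ for all }p\in\F\}.
\]
We write $g\equiv h$ if $g-h$ lies in the real span $\I_\RR$ of $\I$, which is an ideal of $\RR[z]$. Congruent polynomials agree on $\F$, and $t\equiv1$. For a field $L$, set
\[
V(L)\coloneqq\{w\in L^q: g(w)=0\text{ for all }g\in\I\}.
\]
Each $w\in V(L)$ satisfies $\sum_iw_i=1$. If $\F=\{p_K\}$ and $p_K$ has algebraic entries, then $V(\CC)$ is the finite set of Galois conjugates of $p_K$.

An absolute value on $L$ is \emph{non-archimedean} if $|a+b|\le\max\{|a|,|b|\}$. The trivial absolute value is included.

\subsection{Basic System Description}

We use the system of~\cite{OS}.
\begin{itemize}
\item[1)] \textit{Encryption:} The sender computes $C^{(n)}=\Phin_{\bm K}(\bm X)$, where $\Phin_{\bm k}:\X^n\to\Cn$ is a deterministic map.
\item[2)] \textit{Transmission:} The ciphertext is public. The key is shared privately with the receiver.
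\item[3)] \textit{Decryption:} The receiver outputs $\Psin_{\bm K}(C^{(n)})$, where $\Psin_{\bm k}:\Cn\to\X^n$.
\end{itemize}
As in~\cite{OS}, all systems are subject to the following requirement.

\textbf{Condition}: There is a source code $(\phin,\psin)$ such that $\Psin_{\bm k}\circ\Phin_{\bm k}=\psin\circ\phin$ for every $\bm k\in\X^n$.

Let $\Dn\coloneqq\{\bm x:\psin\circ\phin(\bm x)=\bm x\}$. By the Condition, every $\Phin_{\bm k}$ is injective on $\Dn$.

\section{Problem Set Up and Main Results}

\subsection{Problem Set Up}

\head{Reliability Criterion}
The error probability is $\pe\coloneqq\Pr[\bm X\notin\Dn]$.

\head{Security Criterion}
The leakage is $\MI\coloneqq I(C^{(n)};\bm X)$, and we require it to be zero.

\begin{definition}
Let $\varepsilon\in(0,1)$. A rate $R$ is $(\varepsilon,0)$-admissible if some sequence $\{(\Phin,\Psin)\}$ satisfies $\limsup_n\frac1n\log|\Cn|\le R$ and, for all large $n$,
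\[
\pe\le\varepsilon,\qquad \MI=0\ \text{ for every }p_K\in\F.
\]
We write $R_{\inf}(\varepsilon,0|p_X,\F)$ for the infimum of these rates, with $\inf\emptyset=+\infty$.
\end{definition}

\subsection{Main Results}

We define three quantities:
\begin{align*}
\Gamma_1&\coloneqq\min_{w\in V(\RR)\cap\PX}\ \log\frac1{\max_iw_i},\\
\Gamma_2&\coloneqq\inf_{w\in V(\CC)}\ \inf_{0<\alpha<1}\ \frac1{1-\alpha}\log\sum_i|w_i|^\alpha,\\
\Gamma_3&\coloneqq\inf_{(L,|\cdot|)}\ \inf_{w\in V(L)}\ \log\sum_i|w_i|.
\end{align*}
In $\Gamma_3$, the pair $(L,|\cdot|)$ ranges over fields of characteristic zero with a non-archimedean absolute value. All three quantities lie in $[0,\log q]$. We set
\[
\Gamma=\Gamma(\F)\coloneqq\min\{\Gamma_1,\Gamma_2,\Gamma_3\}.
\]
We also set $E(R|p_X)\coloneqq\min_{P:H(P)\ge R}D(P\|p_X)$.

\begin{theorem}[Direct Coding Theorem]\label{th:direct}
Let $0<R<\Gamma(\F)$. There is a sequence $\{(\Phin,\Psin)\}$, depending only on $R$ and $\F$, such that for all large $n$, all $p_X\in\PX$, and all $p_K\in\F$,
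\begin{align*}
\tfrac1n\log|\Cn|&\le R+O\bigl(\tfrac{\log n}{n}\bigr),\\
\pe&\le(n+1)^q2^{-nE(R|p_X)},\\
\MI&=0.
\end{align*}
\end{theorem}

The error bound is the same as in \cite[Theorem~1]{OS}. Hence, below $\Gamma$, the leakage of that scheme can be removed at no cost in rate or error exponent.

\begin{theorem}[Converse Coding Theorem]\label{th:conv}
Fix any $n$ and $p_X$. If $(\Phin,\Psin)$ has $\MI=0$ for every $p_K\in\F$, then
\[
\bigl|\{\bm x\in\Dn:p_X^n(\bm x)>0\}\bigr|\le2^{n\Gamma(\F)}.
\]
\end{theorem}

Both theorems are proved in Section~\ref{sec:thm}. Together they give the following result.

\begin{theorem}\label{th:main}
For every $\varepsilon\in(0,1)$,
\[
R_{\inf}(\varepsilon,0|p_X,\F)=
\begin{cases}
H(X)&\text{if }H(X)<\Gamma(\F),\\
+\infty&\text{if }H(X)>\Gamma(\F).
\end{cases}
\]
In the second case, every sequence of systems with zero leakage on $\F$ has $\pe\to1$.
\end{theorem}

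\textit{Proof:} If $R<H(X)$, sets of at most $2^{nR}$ plaintexts have probability tending to zero. With Theorem~\ref{th:conv}, this settles the second case. With $|\Cn|\ge|\Dn|$, it gives $R_{\inf}\ge H(X)$. In the first case, Theorem~\ref{th:direct} shows that every $R\in(H(X),\Gamma)$ is admissible.\hfill\IEEEQED

The next property, proved in Appendix~\ref{app:prop}, helps to evaluate $\Gamma$. Let $\bm1_i$ denote the $i$th unit vector.

\begin{property}\label{per:G}\mbox{}
\begin{itemize}
\item[a)] $\Gamma(\F\cup\F')=\min\{\Gamma(\F),\Gamma(\F')\}$.
\item[b)] $\min\{\Gamma_1,\Gamma_2\}\ge\inf_{w\in V(\CC)}\log(\|w\|_1/\|w\|_\infty)$.
\item[c)] $\Gamma>0$ if and only if, for each $i$, some $g\in\I$ has $g(\bm1_i)=1$. In that case $\Gamma_3\ge1$.
\item[d)] Let $\F=\{p_K\}$, with $p_K$ proportional to positive integers $a_1,\dots,a_q$ of greatest common divisor $1$. Then
\[
\Gamma=\min\Bigl\{H_\infty(K),\ \min_{\ell}\inf_{s>0}\log\sum_i|p_K(i)|_\ell^{s}\Bigr\},
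\]
where $\ell$ ranges over primes and $|\cdot|_\ell$ is the $\ell$-adic absolute value. Moreover, $\Gamma>0$ if and only if no prime divides $q-1$ of the $a_i$.
\item[e)] Let $q=2$ and $\F=\{p_K\}$, with both entries positive. Then $\Gamma>0$ if and only if $\theta=p_K(1)/p_K(2)$ is an algebraic unit, that is, $\theta$ and $1/\theta$ are algebraic integers.
\end{itemize}
\end{property}

By part a), one cipher can serve finitely many key distributions at any rate below the worst of their individual thresholds. If $p_K(1),\dots,p_K(q-1)$ are algebraically independent, then $V(\RR)\supseteq\PX$ and $\Gamma=0$. Thus for almost every $p_K$, not even two plaintexts can be protected perfectly, at any block length. The following examples show that none of the three terms of $\Gamma$ can be omitted.

\begin{example}
Let $\tau=(1+\sqrt5)/2$ and $p_K=(\tau^{-1},\tau^{-2})$. The other conjugate is $(-\tau,\tau^2)$, so $\Gamma_2=H(K)$ and $\Gamma_3=1$. Hence $\Gamma=\Gamma_1=\log\tau\approx0.694$. All probabilities of events are algebraic integers here. So no function of $\bm K$ is exactly uniform on two or more values, and the rate cannot be reached by extracting a uniform pad of fixed length.
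\end{example}

\begin{example}
Let $q=2$ and let $\theta\approx0.923$ be the positive root of $\theta^3+10\theta^2-9\theta-1$. The other roots are negative, so $\Gamma_1=H_\infty(K)>0.94$ and $\Gamma_3=1$. One conjugate of $p_K$ is approximately $(1.102,-0.102)$. Taking $\alpha=1/2$ there gives $0<\Gamma=\Gamma_2<0.91$.
\end{example}

\begin{example}
Let $p_K=(15,19,16,16,16)/82$. In part d), $H_\infty(K)$ and the terms of all odd primes are at least $2$. The prime $2$ gives
\begin{align*}
\Gamma=\Gamma_3&=\min_{s>0}\log(2\cdot2^s+3\cdot8^{-s})\\
&=\tfrac{11}4-\tfrac12\log3\approx1.958.
\end{align*}
\end{example}

Universality over an infinite family is also possible.

\begin{example}
Let $q=3$ and let $\F$ be the circle $\sum_ip_i^2=1/2$. Part c) with $g=2\sum_iz_i^2-1$ gives $\Gamma_3\ge1$. On $V(\CC)$ we have $(w_1-w_2-w_3)^2=4w_2w_3$, so $|w_1|\le2(|w_2|+|w_3|)$, and likewise for the other coordinates. Part b) and the point $(2/3,1/6,1/6)\in\F$ now give $\Gamma=\log(3/2)$.
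\end{example}

\begin{remark}
The arithmetic depends on both features of the framework, as two schemes show if ciphertext length is disregarded. Without the Condition, one can send the key shifted cyclically within its type class by the codeword. This leaks nothing and is reliable when $H(X)<H(K)$. With private randomness, one can write $p_K^n$ as a mixture of uniform distributions on sets of size $\lfloor2^{nH_\infty(K)}\rfloor$, draw such a set given $\bm K$, publish it, and shift within it. This meets the bound of~\cite{Ho}.
\end{remark}

\section{Proofs of Theorems \ref{th:direct} and \ref{th:conv}}\label{sec:thm}

\subsection{Proof of Theorem \ref{th:direct}}

The cipher is built on an exactly fair die whose number of faces is random but always large.

\begin{proposition}\label{pos:die}
Let $0<R<\Gamma$. There are $n_0$ and maps $S,U:\X^{n_0}\to\ZZ$ with $S>2^{n_0R}$ and $0\le U<S$ everywhere, such that under $p_K^{n_0}$, for every $p_K\in\F$, the conditional law of $U$ given $S$ is uniform on $\{0,\dots,S-1\}$.
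\end{proposition}

We prove this proposition in Section~\ref{sec:die}.

\head{Construction of $(\phin,\psin)$}
As in~\cite{OS}, let $\Dn$ consist of the sequences whose type has entropy below $R$. Then $M_n\coloneqq|\Dn|\le(n+1)^q2^{nR}$ and $\Pr[\bm X\notin\Dn]\le(n+1)^q2^{-nE(R|p_X)}$. Let $\phin$ number the elements of $\Dn$ by $0,\dots,M_n-1$ and send all other sequences to $0$. Let $\psin$ invert the numbering.

\head{Encryption Scheme}
Apply $(S,U)$ to $b=\lfloor n/n_0\rfloor$ disjoint blocks of the key. Let $\bar S$ be the product of the $b$ values of $S$. Let $\bar U$ be the mixed-radix number whose digits are the values of $U$. Given $\bar S$, it is uniform on $\{0,\dots,\bar S-1\}$. For large $n$ we have $\bar S\ge(\min S)^b\ge M_n$ for every key.

Cut $\{0,\dots,\bar S-1\}$ into intervals of length $M_n$, joining the remainder to the last interval. Let $\tilde S\in[M_n,2M_n)$ be the length of the interval containing $\bar U$, and let $\tilde U\in\{0,\dots,\tilde S-1\}$ be the position of $\bar U$ in it. Set
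\[
C^{(n)}=\bigl(\tilde S,\ (\tilde U+\phin(\bm X))\bmod\tilde S\bigr).
\]

\textit{Proof of Theorem \ref{th:direct}:}
The receiver recovers $\phin(\bm X)$ under every key, so the Condition and the error bound hold. Given $\tilde S$, the variable $\tilde U$ is uniform, and $(\tilde S,\tilde U)$ is independent of $\bm X$. Hence $\MI=0$. If $S$ takes $\sigma$ values, then $\bar S$ takes at most $(b+1)^\sigma$ values, and $\tilde S$ at most one more. Therefore $|\Cn|\le2M_n\{(b+1)^\sigma+1\}$.\hfill\IEEEQED

\subsection{Proof of Theorem \ref{th:conv}}

Let $\mathcal D_+$ be the set in the theorem, and assume $M\coloneqq|\mathcal D_+|\ge1$. Put $\mathcal A_{\bm x}(c)=\{\bm k:\Phin_{\bm k}(\bm x)=c\}$. For fixed $\bm x$, these sets partition $\X^n$. For fixed $c$, they are disjoint as $\bm x$ ranges over $\mathcal D_+$.

Zero leakage on $\F$ implies $[\mathcal A_{\bm x}(c)]-[\mathcal A_{\bm x'}(c)]\in\I$ for $\bm x,\bm x'\in\mathcal D_+$. Let $L$ be any field with an absolute value $\|\cdot\|$, and let $w\in V(L)$. Then $\omega_c\coloneqq[\mathcal A_{\bm x}(c)](w)$ does not depend on $\bm x\in\mathcal D_+$. With $Z\coloneqq(\sum_i\|w_i\|)^n$, the two facts above and the triangle inequality give
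\begin{equation}\label{eq:three}
\sum_c\omega_c=1,\quad\sum_c\|\omega_c\|\le Z,\quad M\|\omega_c\|\le Z.
\end{equation}

First, let $w\in V(\RR)\cap\PX$, with the usual absolute value. Then $Z=1$. For each $i$, the key $(i,\dots,i)$ lies in some $\mathcal A_{\bm x}(c)$, and for this $c$ we have $\omega_c\ge w_i^n$. Hence $M\le2^{n\Gamma_1}$.

Next, let $w\in V(\CC)$ and $\|\cdot\|=|\cdot|^\alpha$ with $0<\alpha<1$. By \eqref{eq:three},
\[
1\le\sum_c\|\omega_c\|^{1/\alpha}\le Z\,(Z/M)^{(1-\alpha)/\alpha}.
\]
Hence $M^{1-\alpha}\le Z$, and so $M\le2^{n\Gamma_2}$.

Finally, let $\|\cdot\|$ be non-archimedean. Since $\sum_c\omega_c=1$, some $c$ has $\|\omega_c\|\ge1$. Thus, in any characteristic,
\begin{equation}\label{eq:nonarch}
M\le\Bigl(\sum_i\|w_i\|\Bigr)^n.
\end{equation}
Hence $M\le2^{n\Gamma_3}$.\hfill\IEEEQED

\section{Proof of Proposition \ref{pos:die}}\label{sec:die}

As in~\cite{Elias}, many keys of one type already form a fair die. The remaining keys must be packed into many bins of exactly equal probability. We do this in stages, while holding a reserve of keys from large type classes. At each stage every bin is split almost evenly by reading more key letters. The resulting imbalance is then repaired exactly with keys released from the reserve.

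\subsection{Three Tools}

For a nonzero form $f\succeq0$, let $\U_{a,b}$ be the real span of the monomials occurring in $f^at^b$. The first tool, a version of Babai's rounding~\cite{Babai}, turns a fractional repair into an integer one.

\begin{lemma}\label{lem:round}
There is a constant $c_f$, depending only on $f$ and $\I$, with the following property. Let $h_1,\dots,h_m\in\U_{a,b}$ each be congruent to an integer form in $\U_{a,b}$, and put $n=a\deg f+b$. Then there are integer forms $h'_j\in\U_{a,b}$ with $h_j'\equiv h_j$ such that all coefficients of $|h'_j-h_j|$ are at most $c_f(n+1)^q$. If $\sum_jh_j$ has integer coefficients, we can also have $\sum_jh_j'=\sum_jh_j$.
\end{lemma}

\textit{Proof:}
Take a variable $y_\mu$ for each monomial $\mu$ of $f$, and let $\pi$ substitute $\mu$ for $y_\mu$. Consider the polynomials $g\in\ZZ[y,z]$ that are homogeneous in $y$ and in $z$ separately and satisfy $\pi g\in\I$. By Hilbert's basis theorem, finitely many of them generate the same ideal as all of them. Let $c_0$ bound the sum of the absolute coefficients of each generator.

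Every element of $\I\cap\U_{a,b}$ lifts to such a $g$ of bidegree $(a,b)$. Hence $\I\cap\U_{a,b}$ is spanned by the images of those monomial multiples of the generators that have bidegree $(a,b)$. These images have coefficients bounded by $c_0$. Both $\I_\RR$ and $\U_{a,b}$ are defined over $\mathbb Q$, so the images also span $\I_\RR\cap\U_{a,b}$ over $\RR$. Choose a basis $\{v_s\}$ among them. It has at most $(n+1)^q$ elements.

Suppose $h\equiv h_0$ in $\U_{a,b}$, with $h_0$ an integer form. Write $h-h_0=\sum_s\xi_sv_s$. Then $h_0+\sum_s\lfloor\xi_s\rfloor v_s$ is an integer form, congruent to $h$, and within $c_0(n+1)^q$ of $h$ in every coefficient. Round each partial sum $h_1+\dots+h_j$ in this way, leaving it unchanged if it is already an integer form. The successive differences satisfy the lemma with $c_f=2c_0$.\hfill\IEEEQED

The second tool spreads a single key letter thinly over all longer words. It uses only $\Gamma_1$.

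\begin{lemma}\label{lem:flat}
Let $0<\rho<\Gamma_1$. There are $\kappa\ge1$ and real forms $\varphi_1,\dots,\varphi_q$ of degree $\kappa$ with $\varphi_i\equiv z_i$ and $|\varphi_i|\preceq2^{-\rho}t^\kappa$.
\end{lemma}

\textit{Proof:}
Let $G$ be the sum of the squares of a finite generating set of $\I$, scaled so that $0\le G\le1$ on $\PX$. Since $\rho<\Gamma_1$, $G$ is positive on the compact set $\{w\in\PX:w_i\ge2^{-\rho}\}$. So for large $m$, the polynomials $h_i=z_i(1-G)^m\equiv z_i$ satisfy $0\le h_i<2^{-\rho}$ on $\PX$. Multiply their terms by powers of $t$ to make them forms of a common degree $D$.

P\'olya's theorem \cite[Theorem~56]{HLP} states that a form which is positive on $\PX$ has positive coefficients after multiplication by any sufficiently high power of $t$. Apply it to the forms $2^{-\rho}t^D\pm h_i$, and take $\varphi_i=t^{\kappa-D}h_i$ with $\kappa$ large.\hfill\IEEEQED

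The third tool expresses the total probability $1$ through large type classes alone. It uses $\Gamma_2$ and $\Gamma_3$. For a monomial $\mu$ of degree $d$, let $\lambda_\mu$ be its coefficient in $t^d$, that is, the size of its type class. Call $\mu$ \emph{$\rho$-rich} if $\lambda_\mu\ge2^{d\rho}$.

\begin{proposition}\label{pos:one}
Let $0<\rho<\Gamma$ and $\eta>0$. There is $d$ for which the following holds. Put $f=\sum_\mu\lambda_\mu\mu$, summed over the $\rho$-rich monomials of degree $d$. Then for every large $m$ there is an integer form $e_m$ with
\[
e_m\equiv1,\qquad|e_m|\preceq2^{\eta dm}f^m.
\]
\end{proposition}

We prove this proposition in Section~\ref{sec:one}.

\subsection{Construction of the Bins}

\head{Choices of Parameters}
Fix $R<r<\rho<\Gamma$, and take $\kappa$ and $\varphi_i$ from Lemma~\ref{lem:flat}. Choose an integer $T$, and then $\eta>0$, such that
\begin{equation}\label{eq:par}
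(T-1)r>(T+\kappa-1)R,\qquad r+\eta T<\rho.
\end{equation}
Take $d$, $f$, and $e_m$ from Proposition~\ref{pos:one}. All of these now stay fixed. For a sufficiently large integer $l$, put
\[
N=ld,\qquad J=\lceil2^{Nr}\rceil,\qquad F=f^l.
\]
Then $F\preceq t^N$, and every nonzero coefficient of $F^i$ is at least $2^{iN\rho}$.

\head{The Reserve}
For $1\le i\le T$, define integer forms in $\U_{il,0}$ by
\[
g_i=\Bigl\lfloor\frac{e_{il}-2^{-i}F^i}{J^{i-1}}\Bigr\rfloor,\qquad
Q_i=e_{il}-J^{i-1}g_i,
\]
where the floor acts on each coefficient. At stage $i$, the form $Q_i$ will describe the reserve, and $g_i$ will give the common probability of the bins. The coefficients of $Q_i-2^{-i}F^i$ lie in $[0,J^{i-1})$. Since $r<\rho$, for large $l$ we have
\begin{gather}
2^{-i}F^i\preceq Q_i\preceq\tfrac32\,2^{-i}F^i,\label{eq:Q}\\
Q_i+J^{i-1}g_i\equiv1,\label{eq:sum}\\
|g_i|\preceq2^{\eta TN+1}J^{1-i}F^i.\label{eq:g}
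\end{gather}

\begin{lemma}\label{lem:bins}
Let $l$ be large. For each $1\le i\le T$, there are integer forms $B_c\succeq0$, $1\le c\le J^{i-1}$, with $B_c\equiv g_i$ and
\begin{equation}\label{eq:dec}
t^{(i+\kappa-1)N}=Q_i\,t^{(\kappa-1)N}+\sum_cB_c.
\end{equation}
\end{lemma}

\textit{Proof:}
For $i=1$, take $B_1=(t^N-Q_1)t^{(\kappa-1)N}$ and use \eqref{eq:Q} and \eqref{eq:sum}. Now assume the claim for some $i<T$.

Divide each coefficient of $t^N$ as evenly as possible into $J$ integers. This gives $t^N=Y_1+\dots+Y_J$ with integer forms $Y_j\succeq0$, where $Y_j-t^N/J$ has coefficients in $(-1,1)$. Let $\Theta_j$ be the result of substituting $\varphi_1,\dots,\varphi_q$ for $z_1,\dots,z_q$ in $Y_j-t^N/J$. Then $\sum_j\Theta_j=0$, and Lemma~\ref{lem:flat} gives
\begin{equation}\label{eq:theta}
\Theta_j\equiv Y_j-\tfrac1J,\qquad|\Theta_j|\preceq(N+1)^q2^{-N\rho}t^{\kappa N}.
\end{equation}

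The keys released from the reserve are described by
\[
W=(Q_it^N-Q_{i+1})\,t^{(\kappa-1)N}.
\]
This is an integer form in $\U_{il,\kappa N}$. By \eqref{eq:Q} and $F\preceq t^N$,
\begin{equation}\label{eq:W}
W\succeq2^{-i-2}F^it^{\kappa N}.
\end{equation}
We first share $W$ among the $J^i$ pairs $(c,j)$ with real coefficients:
\[
h_{c,j}=J^{-i}W-g_i\Theta_j\in\U_{il,\kappa N}.
\]
These forms sum to $W$. They satisfy
\[
h_{c,j}\overset{\rm(a)}{\equiv}g_{i+1}-\frac{g_i}{J}-g_i\Theta_j
\overset{\rm(b)}{\equiv}g_{i+1}-g_iY_j.
\]
Step (a) uses \eqref{eq:sum} for $i$ and $i+1$. Step (b) uses \eqref{eq:theta}. Hence $h_{c,j}$ is congruent to the integer form $(g_{i+1}-g_iY_j)t^{(\kappa-1)N}\in\U_{il,\kappa N}$. Lemma~\ref{lem:round} now gives integer forms $h'_{c,j}\equiv h_{c,j}$ in $\U_{il,\kappa N}$ with sum $W$. Each coefficient changes by $O(N^q)$.

We next check that $h'_{c,j}\succeq0$. By \eqref{eq:g} and \eqref{eq:theta},
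\[
|g_i\Theta_j|\preceq\bigl\{2J(N+1)^q2^{(\eta T-\rho)N}\bigr\}J^{-i}F^it^{\kappa N}.
\]
The factor in braces tends to zero by \eqref{eq:par}. With \eqref{eq:W}, this gives $h_{c,j}\succeq2^{-i-3}J^{-i}F^it^{\kappa N}$ for large $l$. Thus every monomial of $\U_{il,\kappa N}$ has coefficient at least $2^{-i-3}(2^{N\rho}/J)^i$ in $h_{c,j}$. This bound grows exponentially in $N$, so it exceeds the rounding error.

Finally, put $B_{c,j}=B_cY_j+h'_{c,j}$. These are nonnegative integer forms, and $B_{c,j}\equiv g_{i+1}$. By \eqref{eq:dec}, their sum is
\[
t^N\sum_cB_c+W=t^{(i+\kappa)N}-Q_{i+1}t^{(\kappa-1)N}.
\]
This is the claim for $i+1$.\hfill\IEEEQED

\textit{Proof of Proposition \ref{pos:die}:}
Put $n_0=(T+\kappa-1)N$. By \eqref{eq:dec} with $i=T$, the set $\X^{n_0}$ splits into $J^{T-1}$ bins and a reserve. Under each $p_K\in\F$, every bin has probability $g_T(p_K)$. For a key in a bin, let $S=J^{T-1}$ and let $U$ be the index of the bin, counted from zero.

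For a key in the reserve, let $S$ be the number of reserve keys of its type, and let $U$ be its index among them. By \eqref{eq:Q}, we have $S\ge2^{-T}2^{TN\rho}\ge J^{T-1}$ for large $l$.

The variable $U$ is uniform on the union of the bins, and on the reserve keys of each type. Hence it is uniform given $S$. By \eqref{eq:par}, $S\ge J^{T-1}>2^{n_0R}$ everywhere.\hfill\IEEEQED

\section{Proof of Proposition \ref{pos:one}}\label{sec:one}

We first restate the bounds $\rho<\Gamma_3$ and $\rho<\Gamma_2$ in terms of types.

\begin{lemma}\label{lem:type}
Let $0<\rho<\Gamma$ and $\eta>0$. For all large $d$, the following hold.
\begin{itemize}
\item[a)] For each $(L,|\cdot|)$ as in $\Gamma_3$ and each $w\in V(L)$, some $\rho$-rich $\mu$ of degree $d$ has $|\mu(w)|\ge1$.
\item[b)] For each $w\in V(\CC)$, some $\rho$-rich $\mu$ of degree $d$ has $\lambda_\mu|\mu(w)|\ge2^{-\eta d/3}$.
\end{itemize}
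\end{lemma}

The proof is in Appendix~\ref{app:type}. Part a) yields an integer representation of $1$, and part b) controls its size.

\head{Existence of an Integer Representation}

\begin{lemma}\label{lem:span}
Let $0<\rho<\Gamma$. For all large $d$, each of $1,z_1,\dots,z_q$ is congruent to an integer combination of $\rho$-rich monomials of degree $d$.
\end{lemma}

\textit{Proof:}
Fix $\rho_0\in(\rho,\Gamma)$ and a degree $d_0$ for which Lemma~\ref{lem:type}~a) holds with $\rho_0$. Let $\nu_1,\nu_2,\dots$ be the $\rho_0$-rich monomials of degree $d_0$. Let $A_0$ be the subring of $A=\ZZ[z]/\I$ that they generate over $\ZZ$. We claim that they generate the unit ideal of $A_0$.

Suppose instead that they lie in a maximal ideal $\mathfrak m$ of $A_0$. The field $A_0/\mathfrak m$ is a quotient of $\ZZ$, so $\mathfrak m$ contains a prime number. The ring $A$ is Noetherian. It embeds in $\RR^{\F}$, so it is reduced and torsion-free. Its finitely many minimal primes therefore have zero intersection and contain no nonzero integer. One of them, $\mathfrak p$, satisfies $\mathfrak p\cap A_0\subseteq\mathfrak m$. The fraction field $L$ of $A/\mathfrak p$ is finitely generated over $\mathbb Q$, and the image $w$ of $z$ lies in $V(L)$.

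The localization of $A_0/(\mathfrak p\cap A_0)$ at $\mathfrak m$ is a Noetherian local domain that is not a field. By \cite[Proposition~7.1.7]{EGA}, such a ring is dominated by a discrete valuation ring of any finitely generated extension of its fraction field. This gives a non-archimedean absolute value on $L$ with $|\nu_j(w)|<1$ for all $j$. That contradicts Lemma~\ref{lem:type}~a), and the claim follows.

Thus $1\equiv G(\nu_1,\nu_2,\dots)$ for an integer polynomial $G$ with no constant term. Let $D$ be its degree. For every $m\ge1$, the constant $1$ is congruent to an integer combination of products of between $m$ and $m+D-1$ of the $\nu_j$. Indeed, this holds for $m=1$, and we pass to $m+1$ by multiplying the products of exactly $m$ factors by $G$.

For large $d$, take $m=\lfloor d/d_0\rfloor-D$, so that all these products have degree below $d$. Multiply the combination by $1$ or $z_i$, and raise each term to degree $d$ by a power of $t$. Every resulting monomial $\mu$ is divisible by a product of $m$ of the $\nu_j$. Concatenating words gives $\lambda_\mu\ge2^{md_0\rho_0}$, which is at least $2^{d\rho}$ for large $d$.\hfill\IEEEQED

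\head{Size of the Representation}
We use the Gelfand spectral radius formula \cite[Chapters~10 and~11]{Rudin}. In a commutative complex Banach algebra with unit, every character $\chi$ has norm at most $1$, and $\lim_m\|u^m\|^{1/m}=\max_\chi|\chi(u)|$.

\textit{Proof of Proposition \ref{pos:one}:}
Fix $d$ for which Lemma~\ref{lem:type}~b) and Lemma~\ref{lem:span} hold. Take a variable $y_\mu$ for each $\rho$-rich $\mu$ of degree $d$, and let $\pi$ substitute $\mu$ for $y_\mu$. By Lemma~\ref{lem:span}, there are integer linear forms $u,u_1,\dots,u_q$ in $y$ with $\pi u\equiv1$ and $\pi u_i\equiv z_i$.

On the space $\CC[y]_m$ of forms of degree $m$, use the norm
\[
\Bigl\|\sum_{\bm a}c_{\bm a}y^{\bm a}\Bigr\|=\sum_{\bm a}|c_{\bm a}|\prod_\mu\lambda_\mu^{-a_\mu}.
\]
Let $\mathcal J_m$ be the complex span of the integer forms $h\in\CC[y]_m$ with $\pi h\equiv0$. The norm is submultiplicative, $\bigoplus_m\mathcal J_m$ is an ideal, and $\mathcal J_0=0$. Hence the $\ell^1$ direct sum of the normed quotients $\CC[y]_m/\mathcal J_m$ is a commutative Banach algebra with unit.

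Let $\chi$ be a character with $\zeta\coloneqq\chi(u)\ne0$, and put $w_i=\chi(u_i)/\zeta$. If $g\in\I$ has degree $m$, then
\[
u^m\,g(u_1/u,\dots,u_q/u)\in\mathcal J_m.
\]
Applying $\chi$ gives $g(w)=0$, so $w\in V(\CC)$. Likewise,
\[
\mu(u_1,\dots,u_q)-y_\mu u^{d-1}\in\mathcal J_d
\]
gives $\mu(w)=\chi(y_\mu)/\zeta$. For the monomial $\mu$ supplied by Lemma~\ref{lem:type}~b), we obtain
\[
2^{-\eta d/3}\le\lambda_\mu|\mu(w)|=\frac{\lambda_\mu|\chi(y_\mu)|}{|\zeta|}\le\frac1{|\zeta|}.
\]
Thus the spectral radius of $u$ is at most $2^{\eta d/3}$.

It follows that for every large $m$, some $h_m\in u^m+\mathcal J_m$ has $\|h_m\|\le2^{2\eta dm/3}$. Taking real parts of the coefficients, we may assume that $h_m$ is real. By the definition of the norm, $|h_m|\preceq\|h_m\|(\sum_\mu\lambda_\mu y_\mu)^m$. Therefore
\[
|\pi h_m|\preceq2^{2\eta dm/3}f^m,\qquad\pi h_m\equiv(\pi u)^m\equiv1.
\]
Since $(\pi u)^m$ is an integer form in $\U_{m,0}$, Lemma~\ref{lem:round} rounds $\pi h_m$ to an integer form $e_m\equiv1$ in $\U_{m,0}$. The nonzero coefficients of $f^m$ are at least $1$. Hence, for large $m$,
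\[
|e_m|\preceq\{2^{2\eta dm/3}+c_f(dm+1)^q\}f^m\preceq2^{\eta dm}f^m.
\]
This completes the proof.\hfill\IEEEQED

\section{Conclusions}

We determined the zero-leakage threshold of deterministic source encryption with a memoryless key and a key-independent decoding set. The threshold $H(K)$, valid for all $\delta>0$, is replaced at $\delta=0$ by the arithmetic quantity $\Gamma$. A strong converse in the error probability still holds. Below $\Gamma(\F)$, one cipher is perfectly secret for all source distributions and all key distributions in $\F$. We have not settled the boundary case $H(X)=\Gamma$, and our proof gives no explicit bound on the block length needed to approach $\Gamma$.

\appendix

\subsection{Proof of Property \ref{per:G}}\label{app:prop}

a) The ideal of $\F\cup\F'$ is $\I\cap\I'$, which contains $\I\I'$. So its zero set in any field is the union of the two zero sets.

b) The bound on $\Gamma_1$ is immediate. For $w\in V(\CC)$ we have $\|w\|_1\ge1$, and hence
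\[
\sum_i|w_i|^\alpha\ge\|w\|_1\|w\|_\infty^{\alpha-1}\ge(\|w\|_1/\|w\|_\infty)^{1-\alpha}.
\]

c) Assume that the polynomials exist. Then the closed set $V(\CC)$ contains no $\bm1_i$. If $\|w\|_1/\|w\|_\infty\to1$ along a sequence with $\sum_iw_i=1$, then a subsequence converges to some $\bm1_i$. Hence $\Gamma_1,\Gamma_2>0$ by part b).

Now let $w\in V(L)$ with a non-archimedean absolute value. Since $\sum_iw_i=1$, we have $\max_i|w_i|\ge1$. Suppose that only one index $i$ attains the maximum. Then the maximum is $1$, and all coordinates of $w-\bm1_i$ have absolute value below $1$. So $|g(w)-g(\bm1_i)|<1$ for every integer polynomial $g$, which contradicts the assumption. Thus $\sum_i|w_i|\ge2$ and $\Gamma_3\ge1$.

Conversely, suppose that for some $i$ the ideal $\{g(\bm1_i):g\in\I\}$ of $\ZZ$ lies in $\ell\ZZ$, with $\ell$ prime. Then $\bm1_i\in V(\mathbb F_\ell)$. The bound \eqref{eq:nonarch}, with the trivial absolute value, gives $M\le1$ for every $n$. If $\Gamma$ were positive, the systems constructed for Theorem~\ref{th:direct} would violate this bound for any $p_X$ of full support.

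d) In characteristic zero, $V(L)=\{p_K\}$. Hence $\Gamma_1=H_\infty(K)\le\Gamma_2$. By Ostrowski's theorem, a non-archimedean absolute value on $\mathbb Q$ is $|\cdot|_\ell^s$ or trivial, and the trivial one is the limit $s\to0$. This gives the formula.

If $\ell$ divides $q-1$ of the $a_i$, it divides neither the remaining one nor their sum. Then $\sum_i|p_K(i)|_\ell^s\to1$ as $s\to\infty$. If $\ell$ divides fewer of them, at least two terms of this sum are at least $1$ for every $s$.

e) The polynomials in part c) can be made homogeneous with powers of $t$. A form $g\in\I$ with $g(1,0)=1$ is the same as a monic integer equation $g(\theta,1)=0$. The other unit vector corresponds in the same way to $1/\theta$.\hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:type}}\label{app:type}

Fix $w$, put $a_i=|w_i|$, and keep only the letters with $a_i>0$. Define
\begin{gather*}
Z(s)=\sum_ia_i^s,\qquad P_s(i)=a_i^s/Z(s),\\
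\Lambda(P)=\sum_iP(i)\log a_i.
\end{gather*}
Then $\log Z(s)=H(P_s)+s\Lambda(P_s)$.

In case a), let $\beta(s)=\Lambda(P_s)$ on $[0,\infty]$, where $P_\infty=\lim_sP_s$. We have $\beta(\infty)=\log\max_ia_i\ge0$. Every positive power of a non-archimedean absolute value is again one, so
\[
H(P_s)+s\beta(s)\ge\Gamma\qquad(0<s<\infty).
\]
In case b), let $\beta(s)=H(P_s)+\Lambda(P_s)$ on $[0,1]$. We have $\beta(1)=\log\|w\|_1\ge0$. The definition of $\Gamma_2$ gives
\[
(1-s)H(P_s)+s\beta(s)\ge(1-s)\Gamma\qquad(0<s<1).
\]
In both cases $H(P_0)\ge\Gamma$, and $H(P_s)\ge\Gamma$ whenever $\beta(s)<0$. Let $s^*$ be the least $s$ with $\beta(s)\ge0$, and put $P=P_{s^*}$. By continuity, $H(P)\ge\Gamma$.

Round each $P(i)$ down to a multiple of $1/d$, and give the removed mass to a letter with the largest $a_i$. The resulting type $\hat P$ satisfies $\Lambda(\hat P)\ge\Lambda(P)$ and $\|\hat P-P\|_1\le2q/d$. Its monomial $\mu$ therefore satisfies
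\[
|\mu(w)|\ge2^{d\Lambda(P)},\qquad\lambda_\mu\ge2^{d(H(P)-\epsilon_d)}.
\]
Here $\epsilon_d\to0$ depends only on $d$ and $q$, by the uniform continuity of entropy. Since $\beta(s^*)\ge0$, both claims hold as soon as $\epsilon_d\le\min\{\Gamma-\rho,\eta/3\}$.\hfill\IEEEQED

\end{document}
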